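# The Limits of Reparameterizing Low-Rank Adaptation: Sharp Over-specified Rates via Multiscale Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Truong et al. (2025) model low-rank adaptation (LoRA) as a mixture of experts. They state that, after reparameterization, an adapter fitted by several experts is estimated at the rate $(\log n/n)^{1/4}$. We determine how far other reparameterizations can improve this rate, for fixed dimension $d$, fixed rank $r$, and mixture weights bounded below. We call a rate achieved at a truth if some confidence set, valid over the whole fitted class, shrinks at that rate there.

A Lipschitz reparameterization can achieve $\epsilon_n$ only if $\sum_n(n\epsilon_n)^{-2}<\infty$. A $C^s$ one, with $1<s\le2$, cannot beat $n^{-1/(2s)}$. Both bounds hold at almost every truth that has an expert heavy enough to be split, at which the reparameterization has nonzero derivative.

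Conversely, suppose that the key matrix is invertible and $r(d-r)\ge7$. We construct shared reparameterizations that match the series test, for rates satisfying a monotonicity condition, and match $n^{-1/(2s)}$ for $s<2$. Least squares attains these rates at every truth in the family with rank-$r$ adapters and distinct gates. The construction gives up only 12 of the $r(2d-r)$ degrees of freedom of an adapter. In particular, for Lipschitz reparameterizations $\sqrt{\log n/n}\,\log\log n$ is achievable and $\sqrt{\log n/n}$ is not.

## 1 Introduction

LoRA (Hu et al., 2022) adapts an attention layer by adding low-rank matrices to its frozen query and value weights. RepLoRA (Truong et al., 2025) generates these matrices from shared inputs, $A_Q=A_V=\varphi_1(a)$ and $B_Q=B_V=\varphi_2(b)$. Its analysis uses a softmax-gated mixture of experts (MoE), fitted with more experts than the truth has. For linear or smooth entrywise maps, Theorems 5.2 and 5.3 of that paper state two rates. An adapter fitted by one expert converges at $(\log n/n)^{1/2}$, and an adapter fitted by several converges at $(\log n/n)^{1/4}$.

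The maps $\varphi_1,\varphi_2$ are a design choice, so one can ask for the best ones. Splitting an expert at $\theta$ into two at $\theta\pm te$ changes the regression function roughly by a second difference of the generator. For a smooth generator this is $O(t^2)$, which produces the exponent $1/4$. To do better, the range of the generator must bend in every direction, at every point and at every scale. We find how much bending is possible.

**Contributions.** Throughout, the mixture weights are bounded below, and rates are measured by honest confidence sets (Section 3).

**(i)** We prove lower bounds for all Lipschitz and all $C^s$ reparameterizations, shared or not. They hold at almost every truth with a splittable expert and nonzero derivative. The Lipschitz bound is the series test $\sum_n(n\epsilon_n)^{-2}<\infty$.

**(ii)** We construct shared reparameterizations of the RepLoRA form for which least squares matches these bounds, with $s<2$ and a monotonicity condition on $\epsilon_n$. This requires an invertible key, $r(d-r)\ge7$, and true adapters of rank $r$ with distinct gates. The sample size for accuracy $\epsilon$ falls from about $\epsilon^{-4}$ to $\epsilon^{-2}\log(1/\epsilon)(\log\log(1/\epsilon))^2$.

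**(iii)** We prove two further limits. Determining one coordinate as a continuous function of the others cannot beat $n^{-1/4}$ at all truths. With three or more fitted experts, the near-parametric rate of our construction cannot hold uniformly over truths.

As in Truong et al., the truth is assumed to lie in the reparameterized family, and constants may depend on it.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives the construction, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** For functions on the input space, $\|\cdot\|$ is the $L^2(\mu)$ norm. Otherwise it is the Euclidean norm, except that operator norms are used in Appendix A.4. We write $\nabla^k$ for the $k$-th derivative. For $1<s\le2$, $C^s$ means that the first derivative is $(s-1)$-Hölder. Boxes are compact and have nonempty interior. The constants $c,C>0$ may change from line to line.

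## 2 Related Works

**Reparameterized adaptation.** The MoE analysis of reparameterization was developed for prefix-tuning by Le et al. (2025) and for LoRA by Truong et al. (2025). Diep et al. (2025) extended it across attention heads. These works use smooth generators and a Voronoi loss that is quadratic on over-fitted cells, which corresponds to the exponent $1/4$.

**Over-specified mixtures.** The rate $n^{-1/4}$ for smooth kernels goes back to Chen (1995). See Ho and Nguyen (2016), Manole and Ho (2022), Nguyen et al. (2024) for MoE regression, and Le et al. (2026) for recent limit theory. Heinrich and Kahn (2018) showed that uniform rates are slower and that pointwise rates can be superefficient. Merging fitted atoms also gives fast pointwise rates (Guha et al., 2021). Such procedures cannot certify that a true expert is unsplit, which is why we work with confidence sets. The link between confidence sets and moduli of continuity is classical (Donoho and Liu, 1991; Low, 1997).

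**Stability of averaged features.** The closest work on the obstruction is by Amir et al. (2023). They used splitting to show that a sum of features is never bi-Lipschitz on multisets if the feature map is differentiable somewhere. Davidson and Dym (2025) obtained the Hölder exponent $3/2$, in mean square over random ReLU features. We need a single deterministic map, a bounded number of extra coordinates, and the exact borderline.

**Geometric tools.** Our lower bound uses the Marcinkiewicz square function (Stein, 1970). Square-summable bending also underlies the theorems of Dorronsoro (1985) and Jones (1990). The construction borrows three ideas:

- corrugation, from Nash (1954) and Gromov (1986);
- cycling of scales through coordinate blocks, from Assouad (1983);
- perturbation in normal directions, so that errors add in squares, from Nash, Kahane (1981) and Tao (2021).

To our knowledge, the barycenter inequality of Lemma 5.2 and the resulting characterization of rates are new.

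## 3 Preliminaries

**Problem setup.** A *reparameterization* is a continuous map $\mathbf Z=(Z_Q,Z_V)$ from a box $\Theta\subset\mathbb R^p$ to pairs of $d\times d$ matrices. The vector $\theta\in\Theta$ collects all trainable quantities of one expert. Vanilla LoRA and every version of RepLoRA are examples.

Fix $w_0>0$ and $L'\geq 2$. Let $\mathcal G$ be the set of mixing measures $G=\sum_{i\le\ell}w_i\delta_{\theta_i}$ with $\ell\le L'$, $\sum_iw_i=1$ and $w_i\ge w_0$. In Truong et al. the weights are proportional to $e^{c_i}$ with $c_i$ in a compact set, which gives such a floor.

For frozen matrices $M_Q,M_K,M_V$, the regression function is

$$
f_G(x)=\sum_i\frac{w_i\exp\big(x^\top(M_Q+Z_Q(\theta_i))M_Kx\big)}{\sum_kw_k\exp\big(x^\top(M_Q+Z_Q(\theta_k))M_Kx\big)}\,\big(M_V+Z_V(\theta_i)\big)x .
$$

Call $q_Z(x)=x^\top ZM_Kx$ the *gate* of $Z$, and put $q_i=q_{Z_Q(\theta_i)}$. Then $f_G(x)=M_Vx+N_G(x)/D_G(x)$, where

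$$
N_G(x)=\sum_iw_ie^{q_i(x)}Z_V(\theta_i)x,\qquad D_G(x)=\sum_iw_ie^{q_i(x)} .
$$

We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f_{G_*}(X_i)+\varepsilon_i$. The input law $\mu$ has bounded support and a Lebesgue density. The noise $\varepsilon_i\sim\mathcal N(0,\sigma^2I_d)$ is independent of $X_i$. The truth $G_*=\sum_{j\le L}w_j^*\delta_{\theta_j^*}\in\mathcal G$ has $L<L'$ atoms. A least squares estimator $\widehat G_n$ minimizes $\mathrm{RSS}(G)=\sum_i\|Y_i-f_G(X_i)\|^2$ over $\mathcal G$.

**Loss.** Let $\rho(G,G')$ be the Hausdorff distance between the adapter sets $\{\mathbf Z(\theta_i)\}$ and $\{\mathbf Z(\theta'_i)\}$. It is measured on adapters, so relabeling the latent space cannot improve it.

**Achievable rates.** Data-dependent sets $\mathcal C_n\subset\mathcal G$ are *honest* if $\inf_{G\in\mathcal G}\mathbb P_G(G\in\mathcal C_n)\ge0.9$ for all large $n$. A reparameterization *achieves* $\epsilon_n$ at $G_*$ if some honest sequence satisfies

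$$
\sup_{G\in\mathcal C_n}\rho(G,G_*)=O_P(\epsilon_n)\quad\text{under }G_* .
$$

The governing quantity is

$$
m_n=\max\{\rho(G,G_*):G\in\mathcal G,\ \|f_G-f_{G_*}\|\le\delta_n\},\qquad\delta_n=\frac{\sigma}{5\sqrt n}.
$$

**Proposition 3.1.** *The following hold for every reparameterization.*

*(a) For a large constant $T$, the sets $\mathcal C_n=\{G:\mathrm{RSS}(G)\le\mathrm{RSS}(\widehat G_n)+T\}$ are honest, and $\sup_{G\in\mathcal C_n}\|f_G-f_{G_*}\|=O_P(n^{-1/2})$.*

*(b) If $\epsilon_n$ is achieved at $G_*$, then $m_n=O(\epsilon_n)$. Moreover, there is $G_n\in\mathcal G$ such that every estimator has error at least $m_n/2$ with probability at least $0.45$, either under $G_*$ or under $G_n$.*

Part (a) has no logarithmic factor, which is essential for the series test.

## 4 Theoretical Analysis: Smooth and Rough Reparameterizations

### 4.1 Arbitrary Reparameterization: Lower Bounds

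**Theorem 4.1.** *Suppose that $w_1^*\ge2w_0$.*

*(a) Let $\mathbf Z$ be Lipschitz. For Lebesgue-almost every $\theta_1^*$ with $\nabla\mathbf Z(\theta_1^*)\ne0$, and any choice of the other atoms,*

$$
\sum_n(nm_n)^{-2}<\infty .
$$

*Hence every rate achieved at $G_*$ satisfies $\sum_n(n\epsilon_n)^{-2}<\infty$.*

*(b) Let $\mathbf Z$ be $C^s$ near an interior point $\theta_1^*$, where $1<s\le2$ and $\nabla\mathbf Z(\theta_1^*)\ne0$. Then $m_n\ge cn^{-1/(2s)}$ for all large $n$.*

Part (a) rules out $\sqrt{\log n/n}$. So no Lipschitz generator extends the rate stated by Truong et al. for singly fitted adapters to over-fitted ones, outside a null set of such truths. A fixed finite MLP with smooth or piecewise linear activations is smooth near almost every point, so part (b) applies to it with $s=2$.

**Remark.** Some restriction of the range is needed even for consistency. Let $M_K$ be invertible, $r\ge2$, and $Z_Q=Z_V$. Suppose that the first true adapter is $BA$, of rank $r$, and let $\Lambda\ne0$ be skew-symmetric. The matrices $BA\pm tB\Lambda B^\top M_K^{-1}$ have rank at most $r$, the same gate as $BA$, and average $BA$. If they belong to the family, splitting the expert between them leaves $f_{G_*}$ unchanged. We therefore use the rates of Truong et al. only as a benchmark. None of our proofs relies on them.

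### 4.2 Multiscale Reparameterization: Optimal Sample Complexity

A *gauge* is a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)=t$ for $t\ge1$, such that for some $s\in(1,2)$,

$$
\frac{\omega(t)}t\ \text{is nondecreasing},\qquad\frac{\omega(t)}{t^s}\ \text{is nonincreasing},\qquad\int_0^1\frac{\omega(t)^2}{t^3}\,dt<\infty. \tag{1}
$$

**Voronoi loss.** For a shared reparameterization $Z_Q=Z_V=Z$, write $Z_i=Z(\theta_i)$ and $Z_j^*=Z(\theta_j^*)$. Let $\mathcal V_j$ index the fitted adapters nearest to $Z_j^*$, with ties broken arbitrarily. Define

$$
\mathcal E(G)=\sum_{j\le L}\Big(\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\Big\|\sum_{i\in\mathcal V_j}w_i(Z_i-Z_j^*)\Big\|\Big).
$$

A truth is *regular* if each $Z_j^*$ has rank $r$ and the gates $q_{Z_j^*}$ are pairwise distinct.

**Theorem 4.2.** *Let $M_K$ be invertible and $r(d-r)\ge7$. Fix $w_0$, a gauge $\omega$, and boxes $\mathcal A\subset\mathbb R^{rd-6}$ and $\mathcal B\subset\mathbb R^{r(d-r)-6}$. There are bi-Lipschitz maps $\varphi_1:\mathcal A\to\mathbb R^{r\times d}$ and $\varphi_2:\mathcal B\to\mathbb R^{d\times r}$ such that the shared reparameterization*

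$$
Z(a,b)=\varphi_2(b)\varphi_1(a),\qquad (a,b)\in\Theta=\mathcal A\times\mathcal B,
$$

*has the following property. For every regular truth $G_*$, there is $C$ such that*

$$
\omega\big(\rho(G,G_*)\big)+\mathcal E(G)\le C\|f_G-f_{G_*}\|\qquad\text{for all }G\in\mathcal G. \tag{2}
$$

*Consequently, $\omega(\rho(\widehat G_n,G_*))+\mathcal E(\widehat G_n)=O_P(n^{-1/2})$.*

*If $\omega(t)=t^s$ on $[0,1]$, the maps are $C^s$. They can be chosen so that the regular tuples $(\theta_1^*,\dots,\theta_L^*)$ fill all but an arbitrarily small fraction of $\Theta^L$.*

Thus the cell weights, the cell averages and all singly fitted adapters converge at the rate $n^{-1/2}$. Over-fitted adapters converge at the rate $\omega^{-1}(n^{-1/2})$. The latent dimension is $r(2d-r)-12$, however many experts are fitted.

Call a positive sequence $\epsilon_n$ *tame* if $\sqrt n\,\epsilon_n$ is eventually nondecreasing and, for some $s\in(1,2)$, $n^{1/(2s)}\epsilon_n$ is eventually nonincreasing.

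**Corollary 4.3.** *Let $M_K$ be invertible and $r(d-r)\ge7$, and fix true weights with $w_1^*\ge2w_0$. Consider reparameterizations whose derivative is nonzero almost everywhere.*

*(a) Some Lipschitz reparameterization achieves a given tame rate $\epsilon_n$ on a positive-measure set of tuples $(\theta_j^*)$ if and only if*

$$
\boxed{\ \sum_n\frac1{n^2\epsilon_n^2}<\infty\ }
$$

*(b) For $1<s<2$, the best rate that a $C^s$ reparameterization achieves on a positive-measure set is $n^{-1/(2s)}$.*

*In both cases the rate is attained by least squares, with a shared rank-$r$ reparameterization.*

For example, $\sqrt{\log n/n}\,\log\log n$ is tame and passes the test.

### 4.3 Two Further Limits

Our construction gives up six coordinates in each factor. Giving up a single coordinate is not enough, however rough the generator is.

**Proposition 4.4.** *Let $\mathbf Z(\theta)=\Xi(\theta,g(\theta))$, where $g$ is continuous and real-valued and $\Xi$ is a twice continuously differentiable immersion of an open subset of $\mathbb R^{p+1}$. If $w_1^*\ge2w_0$, then $\limsup_nn^{1/4}m_n>0$ for a dense set of $\theta_1^*$.*

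Like the upper bounds of Truong et al., Theorem 4.2 is pointwise in the truth. This is unavoidable for near-parametric rates.

**Proposition 4.5.** *Let $\mathbf Z$ be bi-Lipschitz on some segment in $\Theta$, as the maps of Theorem 4.2 are. If $L'\ge3$ and $w_0\le1/4$, then for large $n$,*

$$
\inf_{\widetilde G_n}\sup_{G\in\mathcal G}\mathbb E_G\,\rho(\widetilde G_n,G)\ge c\,n^{-\frac12+\frac1{4d^2+4}} .
$$

## 5 Multiscale Reparameterized Low-Rank Adaptation

A periodic real function cannot be strictly convex. A periodic map into the plane can be, if the direction in which convexity is measured varies from point to point. This holds in every input dimension.

**Lemma 5.1.** *For every $p\ge1$, there are a smooth $2\pi\mathbb Z^p$-periodic map $\Phi:\mathbb R^p\to\mathbb R^2$ and unit vectors $\nu(y)\in\mathbb R^2$ such that*

$$
\langle\nu(y),\nabla^2\Phi(y)[v,v]\rangle\ge\|v\|^2\qquad\text{for all }y,v\in\mathbb R^p .
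$$

We add rescaled copies of $\Phi$ at all scales. Write $\mathbb R^{p+6}=\mathbb R^p\oplus(\mathbb R^2)^3$. Let $J$ be the inclusion of $\mathbb R^p$, and let $J_k$ be the inclusion of the planar block numbered $k\bmod3$. For small $\lambda,\tau>0$, put

$$
t_k=\lambda^k,\qquad\beta_k=\frac{\omega(t_k)}{t_k},\qquad S_k(y)=J_k\nabla\Phi(y)J^\top-J\nabla\Phi(y)^\top J_k^\top .
$$

Each $S_k(y)$ is skew-symmetric. Define orthogonal matrices $U_k$, layers $\psi_k$ and a map $\Psi$ by

$$
U_0=I,\qquad U_{k+1}(\theta)=U_k(\theta)\exp\big(\tau\beta_kS_k(\theta/t_k)\big),
$$

$$
\psi_k(\theta)=\tau\beta_kt_k\,U_k(\theta)J_k\Phi(\theta/t_k),\qquad\Psi(\theta)=J\theta+\sum_{k\ge0}\psi_k(\theta). \tag{3}
$$

The three blocks keep adjacent scales from cancelling. The rotations keep each layer almost normal to the surface built so far. As a result, the Lipschitz constant is controlled by $\sum\beta_k^2$, even when $\sum\beta_k$ diverges.

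**Lemma 5.2.** *Fix $w_0>0$, a gauge $\omega$, a box in $\mathbb R^p$ and $\zeta>0$. A suitable rescaling of (3) is a Lipschitz map $\Psi$ from the box to $\mathbb R^{p+6}$, with $\sup_\theta\|\Psi(\theta)-J\theta\|\le\zeta$ and the following property. There is $c>0$ such that, for all points $\theta,\theta_i$ of the box and all weights $u_i\ge w_0$ summing to one,*

$$
\Big\|\sum_iu_i\Psi(\theta_i)-\Psi(\theta)\Big\|\ge\max\Big\{c\,\omega\big(\max_i\|\theta_i-\theta\|\big),\ \tfrac14\Big\|\sum_iu_i\theta_i-\theta\Big\|\Big\}. \tag{4}
$$

*In particular, $\Psi$ is bi-Lipschitz. If $\omega(t)=t^s$ on $[0,1]$, then $\Psi$ is $C^s$.*

Apply the lemma on $\mathcal A$ and on $\mathcal B$ to obtain maps $\Psi_{\mathcal A}$ and $\Psi_{\mathcal B}$. Arrange $\Psi_{\mathcal A}(a)$ as an $r\times d$ matrix, with the six extra coordinates outside the first $r$ columns. Arrange $\Psi_{\mathcal B}(b)$ as a $(d-r)\times r$ matrix. The generators of Theorem 4.2 are

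$$
\varphi_1(a)=\Psi_{\mathcal A}(a),\qquad\varphi_2(b)=\begin{pmatrix}I_r\\ \Psi_{\mathcal B}(b)\end{pmatrix}. \tag{5}
$$

## 6 Conclusion

Under the assumptions of Corollary 4.3, the best over-specified rate is determined by the regularity of the generator. It is $n^{-1/(2s)}$ for $C^s$ generators with $1<s<2$. For Lipschitz generators it is decided by the convergence of $\sum(n\epsilon_n)^{-2}$.

These are statements about statistical information. The generator depends on the weight floor, its constants are poor, and we make no claim about training it. The lower bounds concern confidence sets and two-point risks, not the error of one estimator at one truth. We have not determined the least number of coordinates that must be given up.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

Rates without logarithms are familiar for analytic models (Watanabe, 2009). We give a direct argument that does not require the generator to be analytic.

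**Step 1: Norm equivalence.** Let $\mathcal H$ be the Sobolev space of order $d$ on a ball containing the support of $\mu$. It embeds compactly in the continuous functions. We claim that

$$
\|g\|_{\mathcal H}\le C\|g\|\qquad\text{for all }g=f_G-f_{G'},\quad G,G'\in\mathcal G. \tag{6}
$$

Write $g=H/(D_GD_{G'})$. Then $H(x)=\sum_{a\le K}e^{P_a(x)}V_ax$, where $K\le L'^2$, the $V_a$ are matrices, and the $P_a$ are quadratic forms with bounded coefficients. Expand $H=\sum_kH_k/k!$, where

$$
H_k(x)=\sum_aP_a(x)^kV_ax
$$

is homogeneous of degree $2k+1$.

For $x$ in the complex unit ball, the sequence $H_k(x)$ satisfies the linear recurrence with characteristic polynomial $\prod_a(z-P_a(x))$. The coefficients of this polynomial are bounded. Let $\mathsf N$ be the largest supremum norm of $H_0,\dots,H_{K-1}$ on that ball. Then $\|H_k(x)\|\le C^k\mathsf N$ there, for every $k$.

If $\mathsf N=0$, then $g=0$. Otherwise the entire functions $H/\mathsf N$ form a locally bounded family, which is precompact by Montel's theorem. No limit vanishes identically, because one of its first $L'^2$ terms is nonzero. Since $\mu$ has a density, no limit vanishes $\mu$-almost everywhere. Hence $\|H\|\ge c\mathsf N$, while $\|H\|_{\mathcal H}\le C\mathsf N$.

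The denominators are bounded above and below, with bounded derivatives, on the real ball. This proves (6).

**Step 2: Least squares.** By (6), the functions $g/\|g\|$ form a totally bounded set in the supremum norm. So, with probability tending to one, $\sum_i\|g(X_i)\|^2\ge\frac n2\|g\|^2$ for all such $g$.

Put $\xi_n=\sup_{\|g\|_{\mathcal H}\le1}|\sum_i\langle\varepsilon_i,g(X_i)\rangle|$. This is the Hilbert norm of a sum of independent centered terms, so $\mathbb E\xi_n^2\le Cn$. Neither this bound nor the preceding event depends on the truth.

On that event, for any truth $G_0$ and $g=f_G-f_{G_0}$,

$$
\mathrm{RSS}(G)-\mathrm{RSS}(G_0)\ge\tfrac n2\|g\|^2-C\xi_n\|g\|\ge-\frac{C^2\xi_n^2}{2n}.
$$

Markov's inequality gives honesty for large $T$. For $G\in\mathcal C_n$, the left side is at most $T$, so $\|g\|=O_P(n^{-1/2})$ uniformly over $\mathcal C_n$. This proves (a).

**Step 3: Two points.** By compactness, some $G_n$ attains $m_n$. The Kullback–Leibler divergence between the sample laws under $G_n$ and $G_*$ is at most $n\delta_n^2/(2\sigma^2)=1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

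An honest set therefore contains $G_n$ with probability at least $0.8$ under $G_*$. This gives $m_n=O(\epsilon_n)$. The claim about estimators follows because the open $\rho$-balls of radius $m_n/2$ around $G_*$ and $G_n$ are disjoint. ∎

### A.2 Proof of Theorem 4.1

Write $\theta=\theta_1^*$. For a coordinate vector $e$, let $G_t\in\mathcal G$ be obtained by splitting the first atom equally between $\theta\pm te$. Put

$$
\Delta_t^2\mathbf Z(\theta)=\mathbf Z(\theta+te)+\mathbf Z(\theta-te)-2\mathbf Z(\theta).
$$

Each expert's contribution to $N_G$ and $D_G$ is a smooth function of its adapters. Taylor's theorem therefore gives

$$
\gamma(t):=\|f_{G_t}-f_{G_*}\|\le C\Big(\|\Delta_t^2\mathbf Z(\theta)\|+\max_\pm\|\mathbf Z(\theta\pm te)-\mathbf Z(\theta)\|^2\Big). \tag{7}
$$

Choose $e$ with $\partial_e\mathbf Z(\theta)\ne0$. Every other true adapter either equals $\mathbf Z(\theta)$ or lies at a fixed distance from it. Hence

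$$
\rho(G_t,G_*)\ge ct\qquad\text{for }0<t\le t_0. \tag{8}
$$

**Part (b).** Here $\gamma(t)\le Ct^s$. Take $t=(\delta_n/C)^{1/s}$ in (8).

**Part (a).** Extend $\mathbf Z$ to a compactly supported Lipschitz map on $\mathbb R^p$. For real $z$, the integral $\int_0^\infty(2-2\cos tz)^2t^{-3}\,dt$ equals $Cz^2$. Plancherel's theorem then gives

$$
\int_{\mathbb R^p}\int_0^\infty\|\Delta_t^2\mathbf Z(\theta)\|^2\,\frac{dt}{t^3}\,d\theta=C\int_{\mathbb R^p}\|\partial_e\mathbf Z\|^2\,d\theta<\infty .
$$

So almost every $\theta$ is an interior point of differentiability at which the inner integral is finite for every coordinate direction. At such a point, (7) gives $\int_0^{t_0}\gamma(t)^2t^{-3}dt<\infty$.

If $t\le t_0$ and $m_n<ct$, then (8) and the definition of $m_n$ force $\gamma(t)>\delta_n$. Applying this to the smallest such $n$ yields

$$
\gamma(t)^2\ge\sum_n(\delta_n^2-\delta_{n+1}^2)\,\mathbf 1\{m_n<ct\}.
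$$

Integrate against $t^{-3}dt$ on $(0,t_0)$ to obtain

$$
\sum_n\frac1{n(n+1)}\Big(\frac{c^2}{m_n^2}-\frac1{t_0^2}\Big)_+<\infty .
$$

Hence $\sum_n(nm_n)^{-2}<\infty$. The statement about achieved rates follows from Proposition 3.1(b). ∎

### A.3 Proof of Lemma 5.1

We prove the following by induction on $k\le p$. There are a smooth periodic map $\Phi$ and a smooth periodic unit field $\nu$ such that the leading $k\times k$ block of $\langle\nu,\nabla^2\Phi\rangle$ is positive definite everywhere. For $k=0$, take $\Phi=0$ and $\nu$ constant.

Suppose the claim holds for some $k<p$. Let $\nu^\perp$ be $\nu$ rotated by a right angle. By compactness, there is $\alpha>0$ such that the leading $k\times k$ block of $\langle\nu+u\nu^\perp,\nabla^2\Phi\rangle$ is positive definite whenever $|u|\le\alpha$.

For $K>0$, an integer $N$, and $z=Ny_{k+1}$, set

$$
\widetilde\Phi=\Phi-\frac K{N^2}\Big(\frac{\cos2z}4\,\nu+\frac{2\sin z}\alpha\,\nu^\perp\Big),\qquad\widetilde\nu=\nu+\alpha\sin z\;\nu^\perp .
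$$

Since $\cos2z+2\sin^2z=1$,

$$
\langle\widetilde\nu,\nabla^2\widetilde\Phi\rangle=\langle\widetilde\nu,\nabla^2\Phi\rangle+Ke_{k+1}e_{k+1}^\top+O(K/N).
$$

The first matrix on the right lies in a compact set that does not depend on $K$ or $N$, and its leading $k\times k$ block is uniformly positive definite. By the Schur complement criterion, for large $K$ the first two terms together have a uniformly positive definite leading $(k+1)\times(k+1)$ block. Now take $N$ large and normalize $\widetilde\nu$.

After $p$ steps, multiply $\Phi$ by a large constant. ∎

### A.4 Proof of Lemma 5.2

Let $\eta,\lambda,\tau\in(0,1)$, with $\lambda^{2-s}\le1/2$. In Steps 1–3, the constants $C$, $C_1$ and those implied by $O(\cdot)$ depend only on $p$, $\Phi$ and $\omega$. In particular, they do not depend on $\eta,\lambda,\tau$ or the level $k$.

**Step 1: Derivative bounds.** By (1), we have $\lambda^{s-1}\beta_k\le\beta_{k+1}\le\beta_k\le1$. Comparing with the integral in (1) gives $\sum_k\beta_k^2\le C$. Summing a geometric series gives

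$$
\sum_{i<k}\beta_it_i^{-l}\le2\lambda^{2-s}\beta_kt_k^{-l}\qquad(l=1,2). \tag{9}
$$

The matrix $U_k$ is a product of orthogonal factors, and the $l$-th derivative of the $i$-th factor is $O(\tau\beta_it_i^{-l})$. The product rule and (9) give

$$
\|\nabla^lU_k\|\le C\tau\beta_kt_k^{-l}\qquad(l=1,2). \tag{10}
$$

Consequently,

$$
\nabla^l\psi_k(\theta)=\tau\beta_kt_k^{1-l}\big[U_k(\theta)J_k\nabla^l\Phi(\theta/t_k)+O(\tau\beta_k)\big]\qquad(l=1,2). \tag{11}
$$

Since $S_kJ=J_k\nabla\Phi$, the case $l=1$ says that $\nabla\psi_k=U_{k+1}J-U_kJ+O(\tau^2\beta_k^2)$. Let $\Psi_k=J\theta+\sum_{i<k}\psi_i$. Telescoping gives

$$
\nabla\Psi_k=U_kJ+O(\tau^2). \tag{12}
$$

The maps $\Psi_k$ are thus uniformly Lipschitz. They converge uniformly because $\|\psi_k\|\le C\tau\beta_kt_k$. So $\Psi$ is Lipschitz, and $\|\Psi(\theta)-J\theta\|\le C\tau$.

**Step 2: Expansion at the relevant scale.** Put

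$$
v_i=\theta_i-\theta,\qquad\bar v=\sum_iu_iv_i,\qquad h=\max_i\|v_i\|,\qquad\Sigma=\sum_iu_i\Psi(\theta_i)-\Psi(\theta).
$$

Suppose that $0<h\le\eta$, and choose $k\ge0$ with $\eta t_{k+1}<h\le\eta t_k$. Let $U=U_k(\theta)$ and $\Gamma=\tau\beta_kh^2/t_k$. Then

$$
\tau\beta_kt_k\le\frac{\Gamma}{\eta^2\lambda^2}. \tag{13}
$$

By (10) and the recursion for $U_k$, we have $U_{k+l}(\theta')=U+O(\tau)$ for $l=0,1,2$ and $\|\theta'-\theta\|\le h$. We treat three groups of levels.

*Levels up to $k$.* By (12), $\nabla\Psi_{k+1}(\theta)=UJ+O(\tau)$. By (9) and (11), for $\|\theta'-\theta\|\le h$,

$$
\nabla^2\Psi_{k+1}(\theta')=\frac{\tau\beta_k}{t_k}\big[UJ_k\nabla^2\Phi(\theta/t_k)+O(\eta+\tau+\lambda^{2-s})\big].
$$

We apply Taylor's formula with integral remainder to $\Psi_{k+1}$.

*Levels $k+1$ and $k+2$.* Their contributions to $\Sigma$ lie in the ranges of $UJ_{k+1}$ and $UJ_{k+2}$, up to an error $O(\tau^2\beta_kt_k\lambda)$. By (13), this error is $O(\Gamma\tau/(\eta^2\lambda))$.

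*Levels beyond $k+2$.* They contribute $O(\tau\beta_kt_k\lambda^3)$, which is $O(\Gamma\lambda/\eta^2)$.

Altogether, for some $y_1,y_2\in\mathbb R^2$,

$$
U^\top\Sigma=J\bar v+\frac{\tau\beta_k}{2t_k}J_k\sum_iu_i\nabla^2\Phi(\theta/t_k)[v_i,v_i]+J_{k+1}y_1+J_{k+2}y_2+\mathsf R, \tag{14}
$$

where

$$
\|\mathsf R\|\le C_1\tau\|\bar v\|+C_1\kappa\Gamma,\qquad\kappa=\eta+\lambda^{2-s}+\frac\lambda{\eta^2}+\frac\tau{\eta^2\lambda}.
$$

**Step 3: Projection.** Choose first $\eta$, then $\lambda$, then $\tau$ so small that $C_1\tau\le1/2$ and $C_1\kappa\le w_0/8$.

The first four terms on the right of (14) lie in mutually orthogonal blocks. The first block gives $\|\bar v\|\le\|\Sigma\|+\|\mathsf R\|$. Substituting this in the bound on $\mathsf R$ gives

$$
\|\mathsf R\|\le\|\Sigma\|+w_0\Gamma/4 .
$$

Now pair (14) with $J_k\nu(\theta/t_k)$. By Lemma 5.1 and the inequality $\sum_iu_i\|v_i\|^2\ge w_0h^2$,

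$$
w_0\Gamma/2\le\|\Sigma\|+\|\mathsf R\|\le2\|\Sigma\|+w_0\Gamma/4 .
$$

Hence $w_0\Gamma\le8\|\Sigma\|$, and then $\|\bar v\|\le4\|\Sigma\|$. Finally, (13) gives $\Gamma\ge\tau\eta^2\lambda^2\omega(t_k)\ge\tau\eta^2\lambda^2\omega(h)$. This proves (4) for $h\le\eta$.

**Step 4: Rescaling and regularity.** Replace $\Psi(\theta)$ by $R\,\Psi(\theta/R)$, where $R\ge1$ and $R\eta$ exceeds the diameter of the box. Since $\omega(h/R)\ge R^{-s}\omega(h)$, inequality (4) holds on the whole box. The distance from $J\theta$ is at most $C\tau R$, which is below $\zeta$ after decreasing $\tau$. Taking a single point $\theta_i$ in (4) gives the lower Lipschitz bound.

If $\omega(t)=t^s$ on $[0,1]$, then (11) gives $\|\nabla\psi_k\|\le Ct_k^{s-1}$ and $\|\nabla^2\psi_k\|\le Ct_k^{s-2}$. The increments of $\nabla\Psi$ over a distance $h$ are therefore bounded by a constant times $\sum_k\min(t_k^{s-1},ht_k^{s-2})$. This sum is at most a constant times $h^{s-1}$. ∎

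### A.5 Proof of Theorem 4.2

We use the generators (5). An identity between real-analytic functions that holds $\mu$-almost everywhere holds on all of $\mathbb R^d$.

We also use that exponentials of distinct quadratic forms are linearly independent over the polynomials. To see this, restrict to a generic line through the origin and compare growth rates. Write $q_j^*=q_{Z_j^*}$.

**Step 1: Averages of adapters.** Let $A^*=\Psi_{\mathcal A}(a^*)$ have rank $r$, and put $B^*=\Psi_{\mathcal B}(b^*)$ and $Z^*=Z(a^*,b^*)$. Take points $(a_i,b_i)$, with corresponding matrices $A_i,B_i$, and weights $u_i\ge w_0$ summing to one. Bars denote weighted averages. Let

$$
h_a=\max_i\|a_i-a^*\|,\qquad h_b=\max_i\|b_i-b^*\|,\qquad h=\max(h_a,h_b).
$$

The top block of $\bar Z-Z^*$ is $\bar A-A^*$. The bottom block is

$$
(\bar B-B^*)A^*+B^*(\bar A-A^*)+\sum_iu_i(B_i-B^*)(A_i-A^*).
$$

Since $A^*$ has a right inverse, (4) yields

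$$
\omega(h_a)\le C\|\bar Z-Z^*\|,\qquad\omega(h_b)\le C\big(\|\bar Z-Z^*\|+h_ah_b\big). \tag{15}
$$

In particular, $\bar Z=Z^*$ forces $h_a=0$, and then $h_b=0$.

**Step 2: Identifiability.** Suppose that $f_G=f_{G_*}$. Clearing denominators gives

$$
\sum_{i,l}w_iw_l^*\,e^{q_i(x)+q_l^*(x)}(Z_i-Z_l^*)x=0 .
$$

So, for each quadratic form $P$, the sum of the matrices $w_iw_l^*(Z_i-Z_l^*)$ over pairs with $q_i+q_l^*=P$ is zero.

Apply the linear functional $Z\mapsto q_Z(y)$, multiply by $e^{tP(y)}$, and sum over $P$. The result says that

$$
t\mapsto\frac{\sum_iw_ie^{tq_i(y)}}{\sum_lw_l^*e^{tq_l^*(y)}}
$$

has zero derivative. This ratio equals one at $t=0$, and hence at $t=1$. Thus $D_G=D_{G_*}$, and so $N_G=N_{G_*}$.

By linear independence, every fitted gate is a true gate. The atoms with gate $q_j^*$ have total weight $w_j^*$ and average adapter $Z_j^*$. Their normalized weights are at least $w_0$, so Step 1 shows that they all equal $\theta_j^*$.

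**Step 3: First-order identifiability.** Consider the $L$-expert shared model with unrestricted matrices. Differentiate it at the truth in a direction $(\dot w_j,\dot Z_j)$ with $\sum_j\dot w_j=0$. We show that the derivative vanishes only in the zero direction.

Drop the stars, and put $\dot q_j=q_{\dot Z_j}$. A zero derivative means that

$$
\sum_{j,l}w_le^{q_j(x)+q_l(x)}\Big[\big(\dot w_j+w_j\dot q_j(x)\big)(Z_j-Z_l)x+w_j\dot Z_jx\Big]=0 .
$$

Group the terms by $P=q_j+q_l$, and separate the polynomial degrees three and one:

$$
\sum_{q_j+q_l=P}w_jw_l\,\dot q_j(x)(Z_j-Z_l)x=0, \tag{16}
$$

$$
\sum_{q_j+q_l=P}w_l\big[\dot w_j(Z_j-Z_l)+w_j\dot Z_j\big]=0. \tag{17}
$$

Fix $y$ such that the numbers $q_j(y)$ are distinct. Such $y$ are dense. In (16), set $x=M_Ky$, multiply on the left by $e^{tP(y)}y^\top$, and sum over $P$. This gives

$$
\frac d{dt}\,\frac{\sum_jw_j\dot q_j(M_Ky)e^{tq_j(y)}}{\sum_jw_je^{tq_j(y)}}=0 .
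$$

By independence of the exponentials in $t$, the number $\dot q_j(M_Ky)$ does not depend on $j$. Since $M_K$ is invertible, all the $\dot q_j$ equal a single form $\dot q$.

Next apply $Z\mapsto e^{tP(y)}q_Z(y)$ to (17), and sum over $P$:

$$
\frac d{dt}\,\frac{\sum_j\dot w_je^{tq_j(y)}}{\sum_jw_je^{tq_j(y)}}=-\dot q(y).
$$

The ratio is bounded in $t$, so $\dot q=0$. The ratio is then constant, and it vanishes at $t=0$. Hence every $\dot w_j$ is zero.

The vanishing of the derivative now reads $\sum_jw_je^{q_j(x)}\dot Z_jx=0$, so every $\dot Z_j$ is zero. By finite dimensionality, the $L^2(\mu)$ norm of the derivative is at least $c\sum_j(|\dot w_j|+\|\dot Z_j\|)$.

**Step 4: From local to global.** Suppose that (2) fails. Then there is a sequence of measures $G$ along which the ratio of the left side of (2) to $\|f_G-f_{G_*}\|$ tends to infinity. The left side is bounded, so $\|f_G-f_{G_*}\|\to0$.

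Pass to a subsequence with a fixed number of atoms, along which all atoms and weights converge. The limiting weights are at least $w_0$. By Step 2, each atom converges to some $\theta_j^*$, and the cell weights $W_j=\sum_{i\in\mathcal V_j}w_i$ converge to $w_j^*$.

Let $h=\max_j\max_{i\in\mathcal V_j}\|\theta_i-\theta_j^*\|$. Then $h\to0$ and $\mathcal E=\mathcal E(G)\to0$.

Replace each cell by one expert with weight $W_j$ and adapter $\bar Z_j=W_j^{-1}\sum_{i\in\mathcal V_j}w_iZ_i$. The first-order terms cancel, so this changes $f_G$ by $O(h^2)$. Step 3 then gives

$$
\|f_G-f_{G_*}\|\ge c\,\mathcal E-C(\mathcal E^2+h^2).
$$

By (15), $\omega(h)\le C(\mathcal E+h^2)$. For $h\le1$ we have $\omega(h)\ge h^s$ with $s<2$, so $h^2=o(\omega(h))$. It follows that $\omega(h)\le C\mathcal E$ and $h^2=o(\mathcal E)$. Eventually, therefore,

$$
\|f_G-f_{G_*}\|\ge c\,(\mathcal E+\omega(h)).
$$

Since $\rho(G,G_*)\le Ch$ and $\omega(Ch)\le C^s\omega(h)$ for $C\ge1$, this is a contradiction. Thus (2) holds. The rate for $\widehat G_n$ follows from Proposition 3.1(a).

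**Step 5: Most truths are regular.** Replace both maps $\Psi$ in (5) by the inclusions $J$. The leading $r\times r$ minor of $A$ is then a nonzero polynomial in $\theta$. The gate is a nonconstant polynomial in $\theta$, because it vanishes at $A=0$ and is nonzero when $A$ has exactly one nonzero entry.

So almost every tuple is regular for these maps. On a compact set of such tuples, of nearly full measure, regularity survives all small uniform perturbations of the maps. It remains to take $\zeta$ small in Lemma 5.2. ∎

### A.6 Proof of Corollary 4.3

The lower bounds follow from Theorem 4.1 and Proposition 3.1(b).

For sufficiency in (a), change finitely many terms so that both monotonicity conditions hold for all $n$, and rescale so that $\epsilon_1=1$. Define $\omega(\epsilon_n)=n^{-1/2}$, and interpolate linearly in logarithmic coordinates. By tameness, all slopes lie in $[1,s]$. Tameness also gives $\epsilon_{n+1}^{-2}\le(1+1/n)\epsilon_n^{-2}$, so

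$$
\int_0^1\frac{\omega(t)^2}{t^3}\,dt\le\sum_n\frac{\epsilon_{n+1}^{-2}-\epsilon_n^{-2}}{2n}\le\frac12\sum_n\frac1{n^2\epsilon_n^2}<\infty .
$$

Thus $\omega$, extended by $\omega(t)=t$ for $t\ge1$, is a gauge.

Apply (2) to the honest sets of Proposition 3.1(a), which contain $\widehat G_n$. Since $\omega(Ct)\ge C\omega(t)$ for $C\ge1$, their radius about $G_*$ is $O_P(\epsilon_n)$. The derivative of $Z$ is nonzero almost everywhere, because its top block is bi-Lipschitz in $a$.

For (b), take $\omega(t)=t^s$ on $[0,1]$. ∎

### A.7 Proof of Proposition 4.4

Fix a coordinate vector $e$, and put

$$
u(\theta,t)=g(\theta+te)+g(\theta-te)-2g(\theta),\qquad d_t=t+\max_\pm|g(\theta\pm te)-g(\theta)| .
$$

For small $t$, inequality (7) and the immersion property give $\gamma(t)\le C(|u(\theta,t)|+d_t^2)$ and $\rho(G_t,G_*)\ge cd_t$.

If $\liminf_{t\to0}|u(\theta,t)|/t^2<\infty$, then $\gamma(t)\le C\rho(G_t,G_*)^2$ along a sequence $t\to0$. Choosing the largest $n$ with $\delta_n\ge C\rho(G_t,G_*)^2$ gives $\limsup n^{1/4}m_n>0$.

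It remains to show that every interior segment parallel to $e$ contains such a $\theta$. Suppose instead that $|u(\theta,t)|/t^2\to\infty$ at every point of a segment. By continuity, $u(\theta,\cdot)$ has a constant sign near zero for each $\theta$. So the segment is covered by the closed sets

$$
\{\theta:\pm u(\theta,t)\ge0\text{ for all }t\le1/k\},\qquad k\text{ large}.
$$

By Baire's theorem, one of them contains an interval. On that interval, $\pm g$ is continuous and locally midpoint convex, hence convex. A convex function of one variable is twice differentiable almost everywhere. At such a point $u(\theta,t)/t^2$ has a finite limit, which is a contradiction. ∎

### A.8 Proof of Proposition 4.5

Let $e$ be the direction of the segment and $\bar p=2d^2$. For small $h$, place $K=\lceil h^{-\bar p/(\bar p+1)}\rceil$ points in the interior of the segment, spaced $3h$ apart. This is possible because $Kh\to0$.

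The second differences $\Delta_h^2\mathbf Z$ at these points lie in a ball of radius $Ch$ in $\mathbb R^{\bar p}$. By a volume comparison, two of the points, $\theta$ and $\theta'$, have second differences within $ChK^{-1/\bar p}$ of each other. Let

$$
G=\tfrac14\delta_{\theta-he}+\tfrac14\delta_{\theta+he}+\tfrac12\delta_{\theta'},
$$

and let $G'$ be obtained by exchanging $\theta$ and $\theta'$. Then $\rho(G,G')\ge ch$.

For a smooth function $F$ of the adapters, $\Delta_h^2(F\circ\mathbf Z)=\nabla F(\mathbf Z)\,\Delta_h^2\mathbf Z+O(h^2)$. The values of $\nabla F(\mathbf Z)$ at $\theta$ and $\theta'$ differ by $O(Kh)$. Applying this to the numerator and the denominator of the regression function gives

$$
\|f_G-f_{G'}\|\le C\big(hK^{-1/\bar p}+Kh^2\big)\le Ch^{(\bar p+2)/(\bar p+1)} .
$$

Choose $h$ so that the right side equals $\delta_n$. The two-point argument of Appendix A.1 gives a risk of at least $cn^{-(\bar p+1)/(2\bar p+4)}$, which is the stated bound. ∎
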